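# A Capacity Law for Safety Evaluation of Connected and Automated Vehicles with Multiple Surrogate Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—The crash rate of a connected and automated vehicle (CAV) is often estimated by importance sampling with $J$ surrogate models (SMs), any of which may be the accurate one at any of $L$ time steps. The standard guarantee loses a factor $J^L$ against a tester who knows which SM to use when. Adaptive evaluation of testing results and adaptive generation of testing scenarios have both been proposed to recover this loss. In this paper, we determine how much can be recovered. For every finite family of importance functions, we characterize the worst-case number of tests under both kinds of adaptivity, up to constant changes of the accuracy parameters and, for generation, a logarithmic factor. For step-wise combinations of SMs, the exponent of this number is the Shannon capacity $D$ of the channel from the choice of SMs to the scenario, provided that single actions have a limited effect on the remaining capacity. No adaptive method has a smaller exponent, and plain importance sampling attains it with mixture weights given by a Bellman recursion. Once the relative variance is allowed to reach one, adaptive evaluation improves the worst-case error by at most a constant factor. For identical steps, adaptive generation turns the exponential cost from a multiplier of the cost of precision into an additive term.

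**Index Terms**—Adaptive safety evaluation, connected and automated vehicles, multiple importance sampling, channel capacity, high-dimensional scenarios

## I. Introduction

The crash rate of a connected and automated vehicle (CAV) must be estimated before deployment, but crashes are too rare for direct simulation. The naturalistic and adversarial driving environment (NADE) [1] addresses this by importance sampling (IS), with an importance function built step by step from a surrogate model (SM) of the vehicle. Since the vehicle is a black box, no single SM can be trusted. Yang *et al*. [2] therefore mix $J$ SMs at each critical moment and adjust the results by sparse control variates. Their variance bound compares the outcome with the best sequence of SMs. With equal weights and $l$ critical moments, it loses a factor $J^l$. They distinguish adaptive result evaluation from adaptive scenario generation, and leave the latter open in high dimensions.

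Several lines of work bear on this loss. Owen and Zhou [3] proved the underlying bound for mixtures with control variates, and He and Owen [4] optimized the mixture weights. Yang *et al*. [5] learned combination coefficients of SMs during testing, with a convergence proof but no bound on the number of tests. Dandapanthula *et al*. [6] used the envelope of Shtarkov [7] as the sampling distribution with the smallest worst-case likelihood ratio. Chatterjee and Diaconis [8] showed that plain IS with one importance function typically needs a sample size exponential in a Kullback–Leibler divergence. These results concern particular estimators or sampling criteria. They do not say how many tests an *arbitrary* method needs, so they leave open whether adaptivity can remove the curse of dimensionality (CoD).

We answer this question under the premise that motivates multiple SMs: some combination of them is accurate, but the tester does not know which. The results are as follows.

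1. With scenarios fixed in advance, the number of tests is governed by a hitting number of the family of importance functions. No evaluation method improves the worst-case error of plain IS by more than a constant factor (Theorem 1).
2. With adaptive generation, it is governed by the sum of a global and a local hitting number. Four rounds of testing attain this up to a logarithmic factor (Theorem 2).
3. For step-wise combinations at fixed precision, both numbers equal $e^{D}$ up to an explicit correction, where $D$ is a channel capacity (Theorem 3). Thus $D$, rather than the number of critical moments, is the effective dimension.
4. For identical steps, we find the exact exponents at exponentially fine precision, where the two kinds of adaptivity separate (Theorem 4).

The proofs draw on several known ideas. Lemma 2 uses truncation as in [8]. Fractional covering numbers appear in interactive learning [9], and sampling for the surviving hypotheses goes back to [10]. The capacity analysis adapts the strong redundancy–capacity argument [11], dynamic programming for feedback capacity [12], and the variational formula for Rényi capacity [13]. To our knowledge, the resulting characterizations of testing cost are new.

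Section II gives preliminaries, and Section III formulates the problem. Section IV presents the testing methods, and Section V analyzes them. Section VI works through two examples, and Section VII concludes.

## II. Preliminaries

### A. Importance Sampling with Multiple Surrogate Models

Let the scenario space $\mathcal X$ carry a nonatomic $\sigma$-finite reference measure. For $w\ge0$, write $w(B)=\int_Bw$ and $\|w\|=w(\mathcal X)$. Let $p$ be the naturalistic density and $A$ the crash event. The vehicle is described by its *crash density* and crash rate,

$$g(x)=\mathbb P(A|x)p(x),\qquad \mu=\int g>0 .$$

Any measurable $0\le g\le p$ with positive integral is allowed, and a test at $x$ reveals $g(x)$.

The SMs supply a known finite family $\mathcal Q$ of probability densities, each with $q/p$ bounded. We call $q$ *$(v,\eta)$-accurate* for $g$ if there is $0\le g_1\le g$ with

$$\int(g-g_1)\le\eta\mu,\qquad \int\frac{g_1^2}{q}\le v\mu^2, \tag{1}$$

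where $0/0=0$. For $\eta=0$, this says that IS with $q$ has relative variance at most $v-1$. A positive $\eta$ lets $q$ miss a small fraction of the crash probability. Accuracy is unchanged when $g$ is rescaled. Let $\mathcal G(v,\eta)$ be the set of crash densities for which some $q\in\mathcal Q$ is $(v,\eta)$-accurate.

### B. Step-Wise Combinations

A step-wise scenario is $x=(\xi,a_1,\dots,a_L)$. The actions $a_t$ lie in a finite set. The uncontrolled variable $\xi$ is uniform on $[0,1]$ and independent of the actions under $p$ and under all importance functions. The state $s_t=(a_1,\dots,a_{t-1})$ is the history, and $sa$ denotes $s$ extended by $a$.

SM $j$ proposes an action distribution $q_j(\cdot|s)$, absolutely continuous with respect to $p(\cdot|s)$. At uncritical moments all the proposals coincide. A *switching rule* $\theta$ assigns an SM to each state and defines

$$q_\theta(x)=\prod_{t=1}^Lq_{\theta(s_t)}(a_t|s_t). \tag{2}$$

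Let $\mathcal Q_{\rm sw}$ be the family of all $q_\theta$. It includes the combinations of [2], which assign one SM to the first critical moment, one to the second, and so on. A *schedule* is a rule that depends only on $t$. The steps are *independent* if $q_j(\cdot|s_t)$ depends only on $j$ and $t$.

## III. Problem Formulation

### A. Adaptive Testing and Evaluation

A method is a measurable randomized procedure that makes at most $n$ tests and returns $\hat\mu$. It has *precision* $\varepsilon$ on $g$ if $|\hat\mu-\mu|\le\varepsilon\mu$ with probability at least $2/3$. We study the least $n$ that gives precision $\varepsilon$ on all of $\mathcal G(v,\eta)$, in two settings.

- For $N_{\rm eval}(v,\eta,\varepsilon)$, all scenarios are chosen before any result is seen, and the evaluation is arbitrary. This covers NADE followed by any regression or control variates.
- For $N_{\rm gen}(v,\eta,\varepsilon)$, each scenario may depend on all earlier results.

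Clearly $N_{\rm gen}\le N_{\rm eval}$. Throughout, $v\ge2$ and $0<\varepsilon\le1/5$. Logarithms are natural, and $c$ denotes a sufficiently large universal constant that may change between occurrences.

### B. CoD of the Known Bounds

A tester who knows a $(v,0)$-accurate $q$ needs $O(v/\varepsilon^2)$ tests. For the uniform mixture of all schedules, the bound of [3] multiplies this by $J^L$. Sampling from the normalized envelope [6], [7] reduces the factor to the Shtarkov sum

$$S=\int\max_{q\in\mathcal Q}q . \tag{3}$$

We shall see that $S$ is the correct factor as $\varepsilon\to0$ with $\mathcal Q$ fixed. At fixed precision it can be exponentially too large.

## IV. Safety Evaluation with Hitting Designs

### A. Hitting Designs

For $\mathcal P\subseteq\mathcal Q$ and $k\ge1$, call $w\ge0$ *$k$-hitting* for $\mathcal P$ if $w(B)\ge1$ whenever $q(B)\ge1/k$ for some $q\in\mathcal P$. The *hitting number* $W(\mathcal P,k)$ is the infimum of $\|w\|$ over such $w$. It is nondecreasing in both arguments. The associated plain IS estimator is

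$$\hat\mu_w=\frac{\|w\|}{n}\sum_{i=1}^n\frac{g(X_i)}{w(X_i)},\qquad X_i\sim w/\|w\|\ \text{independently}. \tag{4}$$

To *run* $(\mathcal P,k)$ means to choose a $k$-hitting $w$ with $\|w\|\le W(\mathcal P,k)+1$ and compute (4) with $n=\lceil\|w\|\rceil$.

**Lemma 1.**

(a) If $w$ is $k$-hitting for $\mathcal P$, then $q(w<kq)\le1/k$ for all $q\in\mathcal P$.

(b) If $u\ge0$ and $q(u<q)\le1/(2k)$ for all $q\in\mathcal P$, then $2ku$ is $k$-hitting for $\mathcal P$.

(c) $kS-|\mathcal Q|\le W(\mathcal Q,k)\le kS$.

*Proof:* If (a) fails, nonatomicity gives $B\subseteq\{w<kq\}$ with $q(B)=1/k$, and then $w(B)<1$. For (b), $q(B)\ge1/k$ implies $u(B)\ge q(B\cap\{u\ge q\})\ge1/(2k)$. For (c), the function $k\max_q q$ is $k$-hitting. Conversely, integrate $k\max_qq\le w+\sum_qkq\,\mathbb I_{\{w<kq\}}$ and use (a). ∎

### B. Adaptive Scenario Generation

Adaptive generation can discard importance functions that conflict with the crashes already found. Let $\mathcal Q_{v,\eta}(g_0)$ be the set of $q\in\mathcal Q$ that are $(v,\eta)$-accurate for a crash density $g_0$. The *local hitting number* is

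$$W_{\rm loc}(v,\eta,\varepsilon)=\sup_{g_0}W\big(\mathcal Q_{v,\eta}(g_0),\,v/\varepsilon^2\big). \tag{5}$$

**Algorithm 1: Four-round adaptive testing.** The inputs are $\mathcal Q$, $v$, $\varepsilon$ and $0<\eta\le\varepsilon/100$. Put $K=25\cdot10^4v$.

1. Run $(\mathcal Q,K)$. Keep its design $w$, and set $m=5\hat\mu_w/4$.
2. Draw $\lceil c\|w\|\log(2|\mathcal Q|)\rceil$ scenarios from $w/\|w\|$. For every $q$, estimate by IS
$$O(q)=\int\min\{g,\ mw,\ mKq\}.$$
Let $\hat q$ maximize the estimate, and write $g_0=\min\{g,mK\hat q\}$.
3. Draw $\lceil c(K/\eta)\log(2|\mathcal Q|)\rceil$ scenarios from $\hat q$. For every $q$, estimate by IS
$$U(q)=\int\min\Big\{g_0,\ \frac{\eta g_0^2}{vmq}\Big\}.$$
Let $\mathcal P$ consist of those $q$ whose estimate is at most $12\eta m$.
4. Run $(\mathcal P,10^4v/\varepsilon^2)$ and return the result.

The algorithm returns zero if $m=0$, if $\mathcal P$ is empty, or if it would exceed the budget in Theorem 2(b).

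### C. Capacity Weights

For step-wise scenarios, a design can be computed by a backward recursion. For a probability vector $\alpha$, let $q_\alpha=\sum_j\alpha_jq_j$. Set $\Phi=0$ on complete histories, and

$$\Phi(s)=\max_\alpha\sum_j\alpha_j\Big[\mathrm{KL}\big(q_j(\cdot|s)\,\|\,q_\alpha(\cdot|s)\big)+\sum_aq_j(a|s)\Phi(sa)\Big]. \tag{6}$$

The objective is a mutual information plus a linear term, so it is concave. Let $\alpha(s)$ be a maximizer. The derivative towards each vertex of the simplex is nonpositive, which gives

$$\mathrm{KL}\big(q_j(\cdot|s)\,\|\,q_{\alpha(s)}(\cdot|s)\big)+\sum_aq_j(a|s)\Phi(sa)\le\Phi(s). \tag{7}$$

Averaging over $\alpha(s)$ shows that equality holds whenever $\alpha_j(s)>0$. Define

$$D=\Phi(s_1),\qquad h(s)=\max_a\Phi(sa)-\min_a\Phi(sa),\qquad H^2=\max_x\sum_th(s_t)^2 .$$

The *capacity* $D$ is at most $\log J$ times the largest number of critical moments. For independent steps, $H=0$ and $D$ is the sum of the Shannon capacities of the channels $j\mapsto a_t$.

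The *capacity environment* $\bar q$ is the step-wise mixture with the smoothed weights

$$\alpha'_j(s)=\frac{L\alpha_j(s)+1/J}{L+1}.$$

## V. Theoretical Analysis

This section establishes the accuracy of hitting designs, their optimality among all methods, and their cost in high dimensions.

### A. Accuracy Analysis

**Lemma 2.** If $q$ is $(v,\eta)$-accurate for $g$ and $w$ is $k$-hitting for $\{q\}$, then

$$\mathbb E|\hat\mu_w-\mu|\le\Big[2\eta+\big(2+\sqrt{\|w\|/n}\big)\sqrt{v/k}\Big]\mu .$$

In particular, if $q\in\mathcal P$ and $\eta\le\varepsilon/100$, running $(\mathcal P,10^4v/\varepsilon^2)$ gives relative error at most $\varepsilon$ with probability at least $0.95$.

*Proof:* Let $B=\{w<kq\}$, so that $q(B)\le1/k$. Split $g$ into $g_1\mathbb I_{B^c}$ and a nonnegative remainder. By (1) and the Cauchy–Schwarz inequality, the remainder has mass at most $(\eta+\sqrt{v/k})\mu$. Its estimate is nonnegative with mean at most its mass, so it contributes at most twice that mass to the expected error.

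The estimate of the first part is unbiased. Since $w\ge kq$ on $B^c$, its variance is at most $(\|w\|/n)v\mu^2/k$. This proves the bound, and the last claim follows from Markov's inequality. ∎

### B. Optimality Analysis

The lower bounds hide crash probability in a set that the method is unlikely to test.

**Lemma 3.** Run a method with $n$ tests on a function $0\le g_0\le p$. Let $\omega(B)$ be the expected number of tests in $B$, and let $w$ be the density of the absolutely continuous part of $\omega$. Suppose that $4w$ is not $k$-hitting for $\mathcal P$, as is the case if $n<W(\mathcal P,k)/4$.

Then there are $q\in\mathcal P$ and $B$ with $q(B)=1/k$, determined by $\omega$, with the following property. If $g$ and $g'$ equal $g_0$ outside $B$ and their crash rates satisfy $\mu'\ge(1+3\varepsilon)\mu$, the method cannot have precision $\varepsilon$ on both.

*Proof:* There are $q$ and $B$ with $q(B)\ge1/k$ and $w(B)<1/4$. Remove from $B$ a null set carrying the singular part of $\omega$, and shrink $B$ until $q(B)=1/k$.

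Use the same random seed on $g_0$, $g$ and $g'$. With probability greater than $3/4$, the run on $g_0$ avoids $B$, and the three runs then coincide. No output is correct for both $g$ and $g'$, because $(1+3\varepsilon)(1-\varepsilon)>1+\varepsilon$. The two success probabilities therefore sum to less than $5/4$, whereas precision on both requires $4/3$. ∎

**Theorem 1 (Adaptive evaluation).**

(a) For $0\le\eta\le\varepsilon/100$,
$$\tfrac14W\Big(\mathcal Q,\frac{v}{18\varepsilon^2}\Big)\le N_{\rm eval}(v,\eta,\varepsilon)\le W\Big(\mathcal Q,\frac{10^4v}{\varepsilon^2}\Big)+2 .$$

(b) Let $n$ scenarios be drawn independently from any density $u$. If some evaluation method has precision $\varepsilon$ on $\mathcal G(v,0)$, then plain IS on the same tests satisfies $\mathbb E|\hat\mu_u-\mu|\le17\varepsilon\mu$ on $\mathcal G(v,0)$.

*Proof:* The upper bound in (a) is Lemma 2.

Put $k=v/(18\varepsilon^2)$. When scenarios are chosen in advance, $\omega$ does not depend on the input. Suppose that $4w$ is not $k$-hitting for $\mathcal Q$, and take $q$ and $B$ from Lemma 3. For small $t>0$, set
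$$g_0=g=tq,\qquad g'=tq\,(1+3\varepsilon k\,\mathbb I_B).$$
Both are crash densities, $\mu=t$, and $\mu'=(1+3\varepsilon)t$. Moreover,
$$\int g'^2/q=t^2(1+6\varepsilon+9\varepsilon^2k)\le(1+v/2)\mu'^2\le v\mu'^2 .$$
Both therefore lie in $\mathcal G(v,0)$, and the method fails on one of them.

Hence $4w$ is $k$-hitting for every successful method, which proves (a). In (b), $4w=4nu$, and Lemma 2 bounds the mean relative error by $4\sqrt{v/k}<17\varepsilon$. ∎

*Remark 1:* Part (b) is a worst-case statement, and control variates may still help for a particular vehicle. Any unbounded gain must come from knowledge beyond the accuracy of one combination of SMs, or from relative variance below one. By Lemma 1(c), $N_{\rm eval}$ is of order $Sv/\varepsilon^2$ as $\varepsilon\to0$.

**Theorem 2 (Adaptive generation).**

(a) For every $\eta\ge0$,
$$N_{\rm gen}(v,\eta,\varepsilon)\ge\tfrac14W(\mathcal Q,v),\qquad N_{\rm gen}(16v,\eta,\varepsilon)\ge\tfrac14W_{\rm loc}(v,\eta,\varepsilon).$$

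(b) For $0<\eta\le\varepsilon/100$, Algorithm 1 gives
$$N_{\rm gen}(v,\eta,\varepsilon)\le c\log(2|\mathcal Q|)\Big[W(\mathcal Q,cv)+\frac v\eta\Big]+W_{\rm loc}(cv,100\eta,\varepsilon).$$

*Proof:* For the first bound in (a), apply Lemma 3 with $g_0=0$ and $k=v$. For small $t$, the resulting $q$ is $(v,0)$-accurate for both $g=tq\mathbb I_B$ and $g'=2g$.

For the second bound, fix a crash density $g_0$ with rate $\mu_0$, and put $k=v/\varepsilon^2$. Rescale $g_0$ so that $g_0+3\varepsilon k\mu_0q\le p$ for every $q\in\mathcal Q$. Apply Lemma 3 to $\mathcal P=\mathcal Q_{v,\eta}(g_0)$, and take
$$g=g_0,\qquad g'=g_0+3\varepsilon k\mu_0\,q\,\mathbb I_B .$$
Add the same term to the function $g_1$ in (1). The $L^2$ norm of $g_1/\sqrt q$ grows by at most $3\varepsilon\sqrt k\,\mu_0=3\sqrt v\,\mu_0$. Thus $q$ is $(16v,\eta)$-accurate for both $g$ and $g'$, and (a) follows.

For (b), let $q^*$ be $(v,\eta)$-accurate for $g$, with $g_1$ as in (1). We show that each round succeeds with probability at least $0.95$, conditionally on successful earlier rounds.

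*Round 1.* Lemma 2 with precision $1/5$ gives $\mu\le m\le2\mu$.

*Round 2.* Outside $B=\{w<Kq^*\}$, the integrand of $O(q^*)$ is at least $g_1-g_1^2/(mKq^*)$. Also $g_1(B)\le\sqrt{v/K}\,\mu$. Hence
$$O(q^*)\ge\big(1-\eta-\sqrt{v/K}-v/K\big)\mu\ge0.45m .$$
For each $q$, the IS terms lie in $[0,m\|w\|]$ and have mean at most $m$, so their variance is at most $m^2\|w\|$. By Bernstein's inequality and a union bound, all estimates are within $0.1m$ of their means. Consequently $\mu_0=\int g_0\ge O(\hat q)\ge m/4$.

*Round 3.* At each point, either $g\le2g_1$ or $g\le2(g-g_1)$. Since $g_0\le g$,
$$U(q^*)\le\frac{4\eta}{vm}\int\frac{g_1^2}{q^*}+2\int(g-g_1)\le6\eta m .$$
The IS terms lie in $[0,mK]$. Multiplicative Chernoff bounds and a union bound show that $q^*\in\mathcal P$ and that $U(q)\le24\eta m$ for every $q\in\mathcal P$.

For such $q$, let $\tilde g=g_0\mathbb I_{\{\eta g_0\le vmq\}}$. Then
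$$\int\frac{\tilde g^2}{q}\le24vm^2\le384v\mu_0^2,\qquad \int(g_0-\tilde g)\le24\eta m\le96\eta\mu_0 .$$
Therefore $\mathcal P\subseteq\mathcal Q_{384v,96\eta}(g_0)$.

*Round 4.* By this inclusion, the round uses at most $W_{\rm loc}(10^4v,100\eta,\varepsilon)+2$ tests. It succeeds by Lemma 2 because $q^*\in\mathcal P$.

The total failure probability is at most $0.2$, and adding the four costs gives (b). ∎

*Remark 2:* Lemma 1(c), applied to a single $q$, gives $W_{\rm loc}(v,\eta,\varepsilon)\ge v/\varepsilon^2-1$. When $\eta$ is a fixed small multiple of $\varepsilon$, this absorbs the term $v/\eta$. The cost of adaptive generation is then $W(\mathcal Q,v)+W_{\rm loc}(v,\eta,\varepsilon)$, up to constant changes of $v$ and $\eta$ and a factor $O(\log(2|\mathcal Q|))$. For schedules, $\log|\mathcal Q|\le L\log J$.

### C. Efficiency Analysis

We now evaluate the hitting numbers of step-wise families.

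**Lemma 4.** If $q\le\Lambda u$ for probability distributions $q$ and $u$, then $\mathbb E_q\log^2(q/u)\le(2+\log\Lambda)\,\mathrm{KL}(q\|u)$.

*Proof:* Every real $y$ satisfies $y^2\le(2+y_+)(y-1+e^{-y})$. For $y\le0$ this follows from Taylor's expansion. For $y>0$ it reduces to $(2+y)e^{-y}\ge2-y$, which follows by differentiation. Put $y=\log(q/u)$ and use $\mathbb E_qe^{-y}\le1$. ∎

Let $b=2+\log(J(L+1))$, and define
$$\Delta(k)=\big(\sqrt{bD}+H\big)\sqrt{\log k}+b\log k .$$

**Theorem 3 (Capacity law).** For $\mathcal Q=\mathcal Q_{\rm sw}$ and $k\ge2$,

$$\Big|\log\frac{W(\mathcal Q,k)}{k}-D\Big|\le c\Delta(k). \tag{8}$$

Consequently, for $0\le\eta\le\varepsilon/100$,

$$v\,e^{D-c\Delta(v)}\le N_{\rm gen}(v,\eta,\varepsilon)\le N_{\rm eval}(v,\eta,\varepsilon)\le\frac{v}{\varepsilon^2}\,e^{D+c\Delta(v/\varepsilon^2)} . \tag{9}$$

Plain IS in the capacity environment attains the upper bound. For independent steps, the same statements hold for the family of schedules.

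*Proof: Upper bound.* Fix $\theta$, draw a scenario from $q_\theta$, and put
$$y_t=\log\frac{q_{\theta(s_t)}(a_t|s_t)}{q_{\alpha'(s_t)}(a_t|s_t)},\qquad z_t=\Phi(s_{t+1})-\Phi(s_t).$$
Write $\mathbb E_t$ for expectation given $s_t$. Smoothing gives $y_t\le b-2$ and $q_{\alpha'}\ge\frac{L}{L+1}q_\alpha$. Thus (7) implies $\mathbb E_t(y_t+z_t)\le1/L$.

Let $0<\lambda\le1/(2b)$ and $\lambda'=\lambda(1+2\lambda b)\le2\lambda$. The inequality $e^y\le1+y+y^2$ for $y\le1$, together with Lemma 4, gives
$$\mathbb E_te^{2\lambda y_t}\le\exp(2\lambda'\mathbb E_ty_t).$$
Hoeffding's lemma gives
$$\mathbb E_te^{2\lambda'z_t}\le\exp\big(2\lambda'\mathbb E_tz_t+2\lambda^2h(s_t)^2\big).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_t\exp\big(\lambda y_t+\lambda'z_t-\lambda'/L-\lambda^2h(s_t)^2\big)\le1 .$$
Iterating over $t$ and using $\sum_tz_t=-D$, we obtain
$$\mathbb E_{q_\theta}(q_\theta/\bar q)^\lambda\le\exp\big(\lambda'(D+1)+\lambda^2H^2\big).$$

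Put $\sigma^2=2b(D+1)+H^2$ and $\ell=\log(2k)$, and choose $\lambda=(2b+\sigma/\sqrt\ell)^{-1}$. Markov's inequality yields
$$q_\theta(q_\theta>e^\tau\bar q)\le\frac1{2k},\qquad \tau=D+1+2\sigma\sqrt\ell+2b\ell .$$
By Lemma 1(b), $2ke^\tau\bar q$ is $k$-hitting. This proves the upper half of (8).

*Lower bound.* Draw $\theta(s)\sim\alpha(s)$ independently over states, and then draw $X\sim q_\theta$. Equivalently, at each step draw $j_t\sim\alpha(s_t)$ and then $a_t\sim q_{j_t}(\cdot|s_t)$. The marginal density of $X$ is $u(x)=\prod_tq_{\alpha(s_t)}(a_t|s_t)$. Define $y_t$ as before but with the unsmoothed weights, so that
$$Y=\sum_ty_t=\log\frac{q_\theta(X)}{u(X)}.$$

Let $\mathbb E'_t$ condition on the past and on $j_t$. Equality in (7) gives
$$Y-D=\sum_t(y_t-\mathbb E'_ty_t)+\sum_t(z_t-\mathbb E'_tz_t).$$
Both sums are martingales, so $\mathbb EY=D$. The second sum has $L^2$ norm at most $H/2$.

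For the first sum, condition on $j_t=j$ and abbreviate $\alpha_j=\alpha_j(s_t)$. Lemma 4 gives
$$\mathbb E'_ty_t^2\le\big(2+\log(1/\alpha_j)\big)\mathbb E'_ty_t,\qquad 0\le\mathbb E'_ty_t\le\log(1/\alpha_j).$$
Indices with $\alpha_j\ge1/(J(L+1))$ therefore contribute at most $bD$ to $\mathbb E\sum_ty_t^2$. Each other index contributes at most
$$\alpha_j\big(2+\log(1/\alpha_j)\big)^2\le\frac{b^2}{J(L+1)}$$
per step, since the left side increases with $\alpha_j$ on $(0,1]$. Hence
$$\|Y-D\|_2\le\zeta,\qquad \zeta=\sqrt{bD+b^2}+H/2 .$$

By Chebyshev's inequality, $Y\ge D-2\zeta$ with probability at least $3/4$. If $w$ is $k$-hitting, Lemma 1(a) gives $w(X)\ge kq_\theta(X)$ with probability at least $1/2$. Thus the set $\{w\ge ke^{D-2\zeta}u\}$ has $u$-probability at least $1/4$, and
$$\|w\|\ge\tfrac14ke^{D-2\zeta}.$$
This completes (8).

For independent steps, $\alpha(s_t)$ can be chosen to depend only on $t$. A random schedule with independent entries then gives the same law of $(j_t,a_t)_t$, so the lower bound also holds for schedules. Finally, (9) follows from Theorems 1(a) and 2(a), and the claim about plain IS follows from Lemma 2. ∎

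*Remark 3:* Fix $J$, $v$ and $\varepsilon$. If $H+\log L=o(D)$, both testing costs are $e^{(1+o(1))D}$. This includes the case where $D$ grows linearly in $L$ and $h$ is bounded. For independent steps, polynomially many tests suffice **if and only if** $D=O(\log L)$.

Some condition on $H$ is needed because $D$ is an average. If a fair first action decides whether all later proposals coincide or are disjoint, then $D$ is only half of the true exponent.

*Remark 4:* A version of the upper bound needs no model of the dynamics. At each state, let $\alpha(s)$ maximize the mutual information term of (6) alone, with value $C(s)$. Suppose that $\sum_tC(s_t)\le D_0$ along every scenario. The unspent part of $D_0$ satisfies inequality (7), has $h=0$, and is nonnegative at the end. The upper-bound proof then applies with $(D,H)$ replaced by $(D_0,0)$. The vehicle's transitions cancel from all likelihood ratios, so they may be random and unknown. Independent steps show that the exponent $D_0$ cannot be improved in general.

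*Remark 5:* The lower bound persists for binary crash outcomes. Suppose that the nonzero values of $q/p$ lie in $[2^{-R},2^R)$ for an integer $R$. Apply Lemma 3 with $g_0=0$ and $k=2$. Some $B'\subseteq B$ has $q(B')\ge1/(4R)$, with $q/p$ varying by at most a factor of two on it. Let $B''\subseteq B'$ carry half of its $p$-mass. Then $q$ is $(16R,0)$-accurate for both $p\mathbb I_{B''}$ and $p\mathbb I_{B'}$. Hence $W(\mathcal Q,2)/4$ tests are necessary once $v\ge16R$. If the per-step ratios are bounded above and away from zero, then $R=O(L)$.

The last result covers exponentially fine precision and exponentially inaccurate SMs. Suppose that the steps are independent and identical, with fixed positive distributions $q_1,\dots,q_J$, and that $\mathcal Q$ consists of the schedules. Let $C_1$ be the Shannon capacity of one step. For $\gamma>1$ and $r>0$, define the Rényi capacity and the exponent
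$$C_\gamma=\min_u\max_j\frac{1}{\gamma-1}\log\sum_aq_j(a)^\gamma u(a)^{1-\gamma},\qquad E(r)=r+\inf_{\gamma>1}\Big\{C_\gamma+\frac r{\gamma-1}\Big\}.$$

**Theorem 4 (Exact exponents).** In this setting, with $\eta=0$ and $L\to\infty$, the following hold.

(a) If $v/\varepsilon^2=e^{rL+o(L)}$ with $r>0$, then $N_{\rm eval}=e^{LE(r)+o(L)}$. If $\varepsilon$ is fixed, the same holds for $N_{\rm gen}$.

(b) If $v$ is fixed, then, uniformly in $\varepsilon$,
$$N_{\rm gen}=e^{LC_1+o(L)}+\Theta(\varepsilon^{-2}),$$
where the constants depend only on $v$ and $q_1,\dots,q_J$.

*Proof:* The function $E$ is concave and hence continuous on $(0,\infty)$. By Theorems 1(a) and 2(a), it suffices for (a) to show that $W(\mathcal Q,k)=e^{LE(r)+o(L)}$ for $k=e^{rL}$.

Let $u$ attain $C_\gamma$. Markov's inequality gives
$$q_\theta\Big(q_\theta>(2k)^{1/(\gamma-1)}e^{LC_\gamma}u^{\otimes L}\Big)\le\frac1{2k},$$
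so Lemma 1(b) proves the upper bound.

For the lower bound, let $\pi$ be a finitely supported distribution on pairs $(j,V)$, where $V$ is an action distribution. Put
$$\bar V=\mathbb E_\pi V,\qquad I(\pi)=\mathbb E_\pi\mathrm{KL}(V\|\bar V),\qquad \rho(\pi)=\mathbb E_\pi\mathrm{KL}(V\|q_j).$$
Suppose that $\rho(\pi)<r'<r$. Draw $(\theta_t,V_t)\sim\pi$ independently, and then draw $a_t\sim V_t$ and a uniform $\xi$. By the law of large numbers, with probability tending to one,
$$\prod_tV_t(a_t)\le e^{Lr'}q_\theta(X),\qquad q_\theta(X)\ge e^{L(I-\rho)-o(L)}\,\bar V^{\otimes L}(X).$$
For a $k$-hitting $w$, Lemma 1(a) shows that the first inequality and $w(X)<kq_\theta(X)$ hold together with probability at most $e^{Lr'}/k\to0$. Since $X$ has density $\bar V^{\otimes L}$, we get $\|w\|\ge ke^{L(I-\rho)-o(L)}$.

It remains to optimize over $\pi$. The function $I$ is concave and bounded, $\rho$ is linear, and $\rho=0$ is feasible. Lagrange duality gives
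$$\sup_{\rho<r}(I-\rho)=\inf_{\kappa\ge0}\Big\{\kappa r+\sup_\pi\big[I-(1+\kappa)\rho\big]\Big\}.$$
The inner supremum is nonincreasing in $\kappa$, so we may restrict to $\kappa>0$. With $\gamma=1+1/\kappa$, the Gibbs variational formula reads
$$\frac1{\gamma-1}\log\sum_aq_j(a)^\gamma u(a)^{1-\gamma}=\max_V\big[\mathrm{KL}(V\|u)-(1+\kappa)\mathrm{KL}(V\|q_j)\big].$$
Also $I(\pi)=\min_u\mathbb E_\pi\mathrm{KL}(V\|u)$. This expectation is affine in $\pi$, and convex and lower semicontinuous in $u$ on a compact simplex. The minimax theorem therefore identifies the inner supremum with $C_\gamma$, which proves (a).

For the lower bound in (b), Theorem 3 supplies $e^{LC_1-o(L)}$. Now fix a single $q$ and use the pair $g,g'$ from the proof of Theorem 1. Its base $g_0=tq$ is fixed in advance, so Lemma 3 applies to adaptive methods. It gives
$$N_{\rm gen}\ge\tfrac14W\big(\{q\},v/(18\varepsilon^2)\big)=\Omega(\varepsilon^{-2}).$$

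For the upper bound, use Theorem 2(b) with $\eta=\varepsilon/100$, and put $v'=cv$. Let $q$ and $q'$ both be $(v',1/5)$-accurate for $g_0$, normalized to have mass one. By (1), $\int(g_0-5v'q)_+\le2/5$, and the same holds for $q'$. Hence
$$\int\sqrt{qq'}\ge\int\min\{q,q'\}\ge\frac1{25v'} .$$
The left side is a product over steps. Each step at which the two action distributions differ contributes a factor bounded away from one. Thus $q$ and $q'$ differ at a bounded number of steps.

By positivity, $q\le\Lambda q'$ with $\Lambda$ independent of $L$ and $\varepsilon$. So $k\Lambda q'$ is $k$-hitting for the whole local family, and $W_{\rm loc}=O(\varepsilon^{-2})$. By (8), the remaining terms of Theorem 2(b) are at most $e^{LC_1+o(L)}+O(L/\varepsilon)$. Since $L/\varepsilon\le L^2+\varepsilon^{-2}$, part (b) follows. ∎

*Remark 6:* For fixed $v$ and $\varepsilon=e^{-rL/2}$, the exponent is $E(r)\ge C_1+r$ under adaptive evaluation and $\max\{C_1,r\}$ under adaptive generation. A fixed environment pays for the uncertainty about the SMs at every level of precision. An adaptive one pays for it only while locating the crashes.

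## VI. Analytical Case Study

### A. Many Mild Disagreements

Let two SMs propose a binary maneuver with probabilities $(1\pm\delta)/2$ at each of $L$ independent steps. Equal weights achieve capacity, and
$$S=(1+\delta)^L,\qquad D=\frac L2\big[(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)\big]\le L\delta^2 .$$
Hoeffding's inequality and Lemma 1(b) give the explicit bound
$$\frac{W(\mathcal Q,k)}k\le2\exp\Big(D+\log\frac{1+\delta}{1-\delta}\cdot\sqrt{\tfrac L2\log(2k)}\Big).$$
For $L=200$ and $\delta=0.2$, we have $D\approx4.03$, and the loss factors compare as follows.

| Guarantee | Loss factor |
|---|---|
| Mixture bound $J^L$ | $1.6\times10^{60}$ |
| Shtarkov sum $S$ | $6.9\times10^{15}$ |
| $W(\mathcal Q,k)/k$ at $k=10^6$ | less than $6\times10^8$ |

At this size the correction to $D$ is still substantial. If instead $\delta=L^{-1/2}$, the number of tests at fixed $v$ and $\varepsilon$ stays bounded as $L\to\infty$, although every moment is critical and $S\ge e^{\sqrt L/2}$.

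### B. Redundant Surrogate Models

Let two SMs always propose action $0$, and let a third always propose action $1$. With equal weights, the all-ones action sequence has probability $3^{-L}$. The proof of Theorem 1 shows that every evaluation method in this environment needs $\Omega(3^Lv/\varepsilon^2)$ tests. The capacity weights $(1/4,1/4,1/2)$ need only $O(2^Lv/\varepsilon^2)$. The choice of weights thus gives an exponential saving that no adjustment of the results can reproduce.

## VII. Conclusion

This paper characterizes the number of tests needed to evaluate a CAV when an unknown combination of SMs is accurate. At fixed precision, and when $H+\log(JL)=o(D)$, its exponent is the capacity $D$. A fixed mixture with plain IS attains this exponent, and neither kind of adaptivity can lower it. Adaptive generation can, however, separate the cost of locating crashes from the cost of precision.

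The bounds are worst-case over $\mathcal G(v,\eta)$, so further knowledge of the vehicle may permit faster testing. We have not treated relative variance below one, where control variates can matter. The general characterization of adaptive generation needs a positive tolerance $\eta$, and Algorithm 1 is efficient in tests but may be expensive to compute. Removing these restrictions is a natural direction for further work.
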